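# Random Bayesian Networks of Degree C log log n Are Universal under Chosen Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference algorithms are often tested on networks with a uniformly random structure and Dirichlet random tables. This paper proves that such networks contain worst-case inference problems. We consider connected networks on $n$ nodes with a limit $d$ on degree, average degree or number of parents, where $C\log\log n\le d\le\log^2 n$ and $C$ is a large constant. With probability tending to one, the network is universal: suitable evidence makes its posterior imitate any binary pairwise model with degree at most three, bounded potentials and up to $n/(d^2\log n)$ variables. The error in log-probability per variable is exponentially small in $d$. Consequently, unless NP ⊆ P/poly, no polynomial-size circuits approximate all posterior marginals of these networks within $1/2-\varepsilon$, even when each circuit is built for one network. Under the nonuniform exponential time hypothesis, size $2^{n/\mathrm{polylog}\,n}$ is needed. The evidence must be chosen with care: for evidence sampled from the network on $o(n)$ random nodes, the posterior of a random node is nearly uniform.

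## 1 Introduction

Is inference hard in a randomly generated Bayesian network? Ide and Cozman [11] proposed to test algorithms on networks obtained by drawing a sparse connected structure uniformly and then drawing its tables from Dirichlet distributions. There are two reasons to doubt that such networks can pose hard problems:

1. Hardness proofs build networks from nearly deterministic gates, wired for the purpose. In a random network nobody chooses the gates or the wiring.
2. Random structures tend to have large treewidth, but this only defeats methods such as variable elimination. It does not rule out good approximations.

We show that a random network can be programmed through its evidence. Suppose the density limit $d$ satisfies $C\log\log n\le d\le\log^2n$. Then almost every network can imitate every sparse pairwise model of almost its own size, and the evidence that does so can be found efficiently (Theorem 5). No arc and no table entry is changed.

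Thus a single random network encodes all 3-SAT instances with up to $n/\mathrm{polylog}\,n$ clauses. Any estimates of its posterior marginals with error at most $1/2-\varepsilon$ decide these instances (Theorems 6 and 7). On the other hand, random queries with sparse sampled evidence are answered accurately by the uniform distribution (Theorem 8). In this range of $d$, the difficulty of a test depends on how its queries are chosen.

Section 2 fixes terminology and defines the random networks. Section 3 reviews earlier work and states the problem. Section 4 gives the algorithms that compute the evidence and proves them correct. Section 5 derives the consequences for experiments.

## 2 Bayesian networks and random networks

A Bayesian network consists of a directed acyclic graph (DAG) on $n$ labelled nodes and a table $\theta_b$ for each node $b$. Each variable $X_b$ takes values in $\{0,\dots,k-1\}$. The *family* of $b$ is $\mathrm{fa}(b)=\mathrm{pa}(b)\cup\{b\}$. The table has one *row* $\theta_b(\cdot\mid z)$ for each configuration $z$ of the parents, and

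$$P(x)=\prod_b\theta_b(x_b\mid x_{\mathrm{pa}(b)}).\tag{1}$$

*Evidence* $e$ assigns values to some nodes. Suppose $e$ leaves a set $H$ unobserved and assigns all other nodes of the families that meet $H$. Then $P(x_H\mid e)$ is proportional to the product of the factors of (1) for those families. The *bit* $\bar x$ of a value $x$ is 0 if $x=0$, and 1 otherwise.

A *random network* has a structure drawn uniformly from one of the following classes of connected DAGs:

- $\mathcal G_{\rm deg}$: every node has total degree at most $d$;
- $\mathcal G_{\rm arc}$: there are at most $dn/2$ arcs;
- $\mathcal G_{\rm par}$: every node has at most $d$ parents.

Its rows are independent samples from the symmetric Dirichlet distribution with parameter $\alpha$. For $\alpha=1$ these are the uniform distributions sought in [11].

Throughout, $k\ge2$ and $\alpha>0$ are fixed, $n$ is large, and logarithms are natural. We assume

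$$\lambda^{-1}\log\log n\le d\le\log^2n,\tag{2}$$

where $\lambda=\lambda(k,\alpha)>0$ is defined in Section 4.2. At the lower end of this range, the tables for $\mathcal G_{\rm deg}$ and $\mathcal G_{\rm par}$ have polylogarithmic size.

## 3 Hardness of inference

Cooper [5] proved that exact inference is NP-hard. Dagum and Luby [6] proved the same for approximating a posterior with any fixed absolute error below $1/2$. These reductions choose both structure and tables. Chandrasekaran, Srebro and Harsha [3] and Kwisthout, Bodlaender and van der Gaag [14] obtained conditional lower bounds for exact inference on prescribed structures of large treewidth, but their reductions still choose the tables. For random structures, Gao [10] studied treewidth and Mengshoel [17] studied clique tree growth. Their results concern particular exact methods.

Fixed objects that encode all instances are known elsewhere. Examples are the universal factor graphs of Feige and Jozeph [9] and the universal spin models of De las Cuevas and Cubitt [7], both with specially chosen graphs. Closer to our approach, Austrin and Risse [1] embed hard instances in random regular graphs to obtain lower bounds in proof complexity.

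Our problem is the following. A *pairwise model* is a graph $J$ on $s$ vertices, all of degree 1, 2 or 3, with a potential $\varphi_{vw}:\{0,1\}^2\to\mathbb R$ on each edge. It defines

$$\mu(\sigma)\propto e^{\Phi(\sigma)},\qquad \Phi(\sigma)=\sum_{vw\in J}\varphi_{vw}(\sigma_v,\sigma_w),\qquad\sigma\in\{0,1\}^s.$$

The model is *admissible* if $s\le n/(d^2\log n)$ and all $|\varphi_{vw}|\le\lambda d$. Given a network and an admissible model, we want evidence $e$ and unobserved nodes $r_1,\dots,r_s$ such that

$$\left|\log\frac{P(\bar X_{r_1}=\sigma_1,\dots,\bar X_{r_s}=\sigma_s\mid e)}{\mu(\sigma)}\right|\le s\,e^{-\lambda d}\quad\text{for every }\sigma.\tag{3}$$

When $d\ge2\lambda^{-1}\log n$, this reproduces every probability within a factor $1+O(1/n)$. For smaller $d$ the total error can grow with $s$, but it is still small enough for the hardness results.

## 4 Programming a network with evidence

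Consider an observed node with two unobserved parents. Each configuration of its other parents selects a fresh random factor on those two variables. Among exponentially many such factors, one is close to any factor we want. The difficulty is that the other parents also appear in other families. We must find many nodes whose factors can be selected independently, and they must be connected well enough to carry $J$.

Selecting a desired component among many random ones is also the idea behind the pruning theorem of Malach et al. [15] for neural networks. Theorem 2 uses the fingerprint method of Kleitman and Winston [12]. Algorithm 1 is a version of the minor embedding method of Plotkin, Rao and Smith [19], as developed by Krivelevich and Nenadov (see [13]).

### 4.1 The structure of a uniform DAG

Put $D=100d$. A node is *light* if it has at most $D$ children, and it and each of its children have at most $D$ parents.

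For a light parent $w$ of $b$, let $M_b(w)$ be the set of light nodes that lie with $w$ in some family $\mathrm{fa}(b')$ with $b'\ne b$. Then $w\in M_b(w)$ and $|M_b(w)|\le(D+1)^2$. The arc $(w,b)$ is *redundant* if $M_b(w)$ meets $M_b(w')$ for another light parent $w'$ of $b$.

**Theorem 1** *In each of the three classes, the following hold with probability $1-o(1)$.*

*(a) At most $n/100$ nodes are not light.*

*(b) At most $dn/\sqrt{\log n}$ arcs are redundant.*

*(c) If $Y$ and $Z$ each have at least $n/d^{1/3}$ nodes, and all of $Y$ precedes all of $Z$ in some topological order, then at least $d|Y||Z|/(2n)$ arcs go from $Y$ to $Z$.*

*Proof.* We first show that

$$|\mathcal G_{\rm arc}|\ge|\mathcal G_{\rm deg}|\ge(en/d)^{dn/2}e^{-O(n\log d)},\qquad|\mathcal G_{\rm par}|\ge(n/d)^{dn}e^{-O(n\log d)}.\tag{4}$$

For even $dn$ in the range (2), the number of $d$-regular graphs is

$$\frac{(dn)!}{(dn/2)!\,2^{dn/2}(d!)^n}\,e^{-O(d^2)}$$

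by [16], and almost all of them are connected [4]. Orient each by its labels and apply Stirling's formula. If $dn$ is odd, use $n-1$ nodes and subdivide one edge. For $\mathcal G_{\rm par}$, let node $i+1$ choose $\min(i,d)$ parents among the first $i$ nodes. This gives $\prod_{i=d}^{n-1}\binom id\ge((n-d)!)^d/(d!)^{n-d}$ connected DAGs, which proves (4).

(a) In $\mathcal G_{\rm deg}$ every node is light. In $\mathcal G_{\rm par}$ fewer than $n/100$ nodes have more than $D$ children.

For $\mathcal G_{\rm arc}$, fix a node $v$ and let $N_t$ count the DAGs in which $v$ has degree $t$. In such a DAG, choose an arc between $v$ and a node $u$ of degree at most $n/4$, whose deletion leaves $v$ in a component with at least $n/2$ nodes. At most $4d$ nodes have degree above $n/4$, and at most one arc at $v$ fails the component condition. So there are at least $t-4d-1$ choices.

Delete the arc. Join $u$ to a node of the component of $v$ that is different from $u,v$ and not adjacent to $u$, orienting the new arc by a topological order. There are at least $n/5$ choices. The result lies in $\mathcal G_{\rm arc}$, and $v$ has degree $t-1$ in it. Each result arises in at most $2dn$ ways. Hence $N_t\le N_{t-1}/2$ for $t\ge25d$.

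The expected number of nodes that have degree above $D$, or have such a neighbor, is therefore at most $n\sum_{t>D}(t+1)2^{25d-t}=o(n)$. Markov's inequality gives (a).

(b) A redundant arc $(w,b)$ has a walk from $b$ to $w$ of length at most five that avoids it. The walk goes from $b$ to $w'$, through one family to a node of $M_b(w)\cap M_b(w')$, and through another family to $w$. Each step goes to a child from a node with at most $D$ children, or to a parent from a node with at most $D$ parents. Call such walks *cheap*.

Suppose (b) fails, and color the arcs red or blue by fair coins. A redundant arc is red and has a blue walk with probability at least $1/64$. So we can delete $r=\lceil dn/(64\sqrt{\log n})\rceil$ arcs whose ends remain joined by cheap walks.

Let $m_0$ be $dn$ for $\mathcal G_{\rm par}$ and $dn/2$ otherwise. The remaining digraph has at most $m_0-r$ arcs, so there are at most $(4en/d)^{m_0-r}$ choices for it. It has $O(nd^5)$ cheap walks, so there are at most $\binom{O(nd^5)}r=(\log n)^{O(r)}$ choices for the deleted arcs. By (4), the probability of failure is at most

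$$e^{O(dn)}\big((\log n)^{O(1)}/n\big)^r=o(1).$$

(c) First consider $\mathcal G_{\rm deg}$ and $\mathcal G_{\rm arc}$. Take an undirected random graph with edge probability $d/n$. By Chernoff's bound, the probability that some disjoint $Y,Z$ of the stated sizes have too few edges between them is at most

$$4^n\exp(-d^{1/3}n/8).\tag{5}$$

Each graph with at most $dn/2$ edges has probability at least $(d/en)^{dn/2}e^{-O(d^2)}$. It has at most $\prod_v(\deg v+1)\le(d+1)^n$ acyclic orientations, because an acyclic orientation is determined by its in-degrees. By (4), the fraction of DAGs violating (c) is at most $e^{O(n\log d)}$ times (5), which is $o(1)$.

For $\mathcal G_{\rm par}$, cut a topological order into $d$ blocks so that the first $j$ blocks contain $n_j=\lceil jn/d\rceil$ nodes. There are at most $d^n$ such partitions. Fix one, and form a random digraph, with loops allowed, in which a node of block $j$ takes each node of the first $j$ blocks as a parent with probability $d/n_j$.

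The sum of $\log n_j$ over all nodes is $n\log(n/e)+O(n\log d/d)$. So each member of $\mathcal G_{\rm par}$ consistent with the partition has probability at least

$$\prod_{\text{nodes}}(d/n_j)^d(1-d/n_j)^{n_j}\ge(d/n)^{dn}e^{-O(n\log d)}.$$

If no node of $Y$ is in a later block than a node of $Z$, each arc from $Y$ to $Z$ has probability at least $d/n$. Thus (5) again bounds the probability of a violation, and (4) completes the proof. QED

The degree bound in the proof of (a) shows that, for $d=O(\log n)$, networks from $\mathcal G_{\rm arc}$ also have polynomial size with probability $1-o(1)$.

### 4.2 Couplers and switches

Fix a structure satisfying Theorem 1, and a topological order. Let $A$ be the set of light nodes among the first $\lfloor n/2\rfloor$ nodes. Let $U$ contain each light node of the network independently with probability

$$p=10^9/d^2.$$

Two distinct nodes are *mates* if they have a common child.

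**Theorem 2** *With probability $1-o(1)$, we have $|U\cap A|\ge0.4pn$, and any two disjoint subsets of $U\cap A$ of size at least $pn/20$ have a pair of mates between them.*

*Proof.* The first claim follows from $|A|\ge0.48n$ and Chernoff's bound.

Let $Y,Z\subseteq A$ each have at least $n/100$ nodes; they may overlap. By Theorem 1(c), at least $n/3$ nodes $b$ in the second half of the order have at least $d/200$ parents in each set. This gives at least $(n/3)(d/200)(d/200-1)$ triples $(y,z,b)$, where $y\in Y$ and $z\in Z$ are distinct parents of $b$. Only $o(d^2n)$ of them have $(y,b)$ redundant. In every other triple, $b$ is the only common child of $y$ and $z$. Hence

$$Y\times Z\text{ contains at least }10^{-6}d^2n\text{ pairs of mates.}\tag{6}$$

For any $F\subseteq A$, let $Z_F$ consist of the nodes of $A$ with no mate in $F$. Let $Y_F$ consist of the nodes of $A$ with fewer than $10^{-6}d^2$ mates in $Z_F$. By (6), one of these two sets has fewer than $n/100$ nodes. Call it $B_F$.

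Suppose $Y,Z\subseteq U\cap A$ violate the theorem. Start with $F=\emptyset$, and add a node of $Y\setminus Y_F$ to $F$ as long as one exists. Each addition removes at least $10^{-6}d^2$ nodes from $Z_F$. At the end $|F|\le pn/1000$, $Y\subseteq Y_F$ and $Z\subseteq Z_F$.

So $U$ contains $F$ and at least $pn/25$ nodes of $B_F\setminus F$, whereas the expected number is at most $pn/100$. Summing over $F$, the probability of this is at most

$$\sum_{j\le pn/1000}\frac{(pn)^j}{j!}\left(\frac e4\right)^{pn/25}\le e^{0.008pn-0.015pn}=o(1).$$

QED

A *switch* of $b$ is a light parent $w$ with $M_b(w)\cap U=\emptyset$. Thus $w\notin U$, and no family containing $w$ meets $U$, except possibly $\mathrm{fa}(b)$. Define

$$\eta=10^{-6},\quad q_0=e^{-2\cdot10^9\cdot101^2},\quad\kappa=\frac{q_0\eta}2,\quad\lambda=\frac{\kappa\log2}{20k^2(3\alpha+2)},\quad\delta=e^{-10\lambda d}.$$

By (2), $\delta\le(\log n)^{-10}$.

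A node $b$ is a *coupler* if $\mathrm{fa}(b)\cap U$ consists of exactly two parents $u,u'$, and $b$ has at least $\kappa d$ switches. Set $b$ to 0, and do the same for all its parents other than $u,u'$ and the switches. Each setting of the switches then turns $\theta_b$ into a *factor* in $(x_u,x_{u'})$. The coupler is *tunable* if, for every function $g(x_u,x_{u'})$ with values in $[\delta^3,1/2]$, some setting gives a factor between $e^{-\delta}g$ and $e^\delta g$.

For $u\in U$, the *field* $h_u(x_u)$ is the product of the factors of (1) whose families meet $U$ exactly in $u$, with all other variables set to 0. We call $u$ *defective* in any of these cases:

1. An arc joins $u$ to another node of $U$.
2. Some child of $u$ has at least three parents in $U$.
3. Some child of $u$ has another parent in $U$ and fewer than $\kappa d$ switches.
4. For some $x$, $|\log(h_u(x)/h_u(0))|>d^{2/3}$.

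If $u$ is not defective, every family containing $u$ either contributes to $h_u$ or is the family of a coupler.

**Theorem 3** *With probability at least $0.9$ over $U$, at most $pn/20$ nodes fall under cases 1–3. With probability $1-o(1)$ over $U$ and the tables, at most $pn/20$ nodes fall under case 4 and all couplers are tunable.*

*Proof.* The expected numbers of nodes in cases 1 and 2 are at most $2dnp^2$ and $nD^3p^3$. Both are $o(pn)$.

For case 3, let $L(b)$ be the set of light parents of $b$ whose arcs to $b$ are not redundant. Let $r(b)$ count its other light parents. The number of ordered pairs of light parents is at most $|L(b)|^2+2Dr(b)$. By Theorem 1(b), nodes $b$ with $|L(b)|<\eta d$ contribute at most

$$(\eta^2+o(1))d^2np^2=(10^{-3}+o(1))pn$$

to the expectation.

Now let $|L(b)|\ge\eta d$, and condition on two light parents $u,u'$ lying in $U$. The sets $M_b(w)$ for $w\in L(b)\setminus\{u,u'\}$ are pairwise disjoint and avoid $u,u'$. So these parents are switches independently, each with probability at least $(1-p)^{(D+1)^2}\ge q_0$. There are fewer than $\kappa d$ switches with probability $o(1)$. Such nodes $b$ contribute $o(nD^2p^2)=o(pn)$. Markov's inequality proves the first claim.

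Given $U$, the quantity $\log(h_u(x)/h_u(0))$ is a sum of at most $D+1$ independent terms of mean zero and bounded variance. By Chebyshev's inequality, case 4 has probability $O(d^{-1/3})$ for each $u\in U$. Its expected count is therefore $o(pn)$.

Finally, cover $[\delta^3,1/2]$ by at most $\delta^{-2}$ intervals $[te^{-\delta},t]$ with $\delta^3\le t\le1/2$. A table entry has distribution $\mathrm{Beta}(\alpha,(k-1)\alpha)$. It falls in a given interval with probability $\Omega(\delta t^\alpha)$, which is at least $\delta^{3\alpha+2}$.

A factor uses $k^2$ different rows, and different switch settings use disjoint sets of rows. Each of at least $2^{\kappa d}$ settings thus meets a prescribed list of $k^2$ intervals independently, with probability at least $\delta^{k^2(3\alpha+2)}=2^{-\kappa d/2}$. The probability that some coupler is not tunable is at most

$$n\,\delta^{-2k^2}\exp(-2^{\kappa d/2})\le n\,\delta^{-2k^2}\exp(-1/\delta)=o(1).$$

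QED

### 4.3 Placing the model

Let $\Gamma$ be a graph on $N$ vertices. We seek disjoint trees $T_v$ in $\Gamma$, one for each vertex of $J$, with an edge between $T_v$ and $T_w$ whenever $vw$ is an edge of $J$. Algorithm 1 keeps a reserve $R$ of unused vertices and a set $S$ of discarded ones.

**Algorithm 1: Placing J in Γ**

```
Input: a graph Γ; a graph J of maximum degree 3.
Output: the trees T_v, or failure.
01. Set R = V(Γ) and S = ∅.
02. While some vertex v of J has no tree (fail if R is empty):
03.    If a neighbor w of v has a tree with no neighbor in R,
       move T_w to S, so that w has no tree, and go to 02.
04.    For each neighbor of v that has a tree, pick a vertex of R
       adjacent to that tree. If there is none, pick any vertex of R.
05.    If some ball B of Γ[R] around a picked vertex has |B| ≤ |R|/2
       and at most |B|/16 neighbors in R \ B, move B to S and go to 02.
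06.    Join one picked vertex to the others by shortest paths in Γ[R].
       Let T_v be a spanning tree of their union; remove it from R.
07. Return the trees.
```

**Theorem 4** *For $N\ge4$, Algorithm 1 runs in polynomial time and builds only trees with at most $70\log N$ vertices. It succeeds if $70s\log N\le N/8$ and every two disjoint sets of at least $N/4$ vertices are joined by an edge.*

*Proof.* When line 06 is reached, the balls around each picked vertex grow by a factor greater than $17/16$ until they contain more than half of $R$. So the picked vertices are within distance $2\lceil\log_{17/16}N\rceil$ of each other. There are at most three of them, which gives the size bound. The set $S$ grows at most $N$ times, and at most $s$ trees are built between two such times.

Throughout, $S$ has at most $|S|/16$ neighbors in $R$. We claim that $|S|<N/4$ under the hypotheses. If this holds before a step, then $|R|>5N/8$, since the trees occupy at most $N/8$ vertices. After a step that enlarges $S$, we still have $|R|>5N/16$. More than $N/4$ vertices of $R$ then have no neighbor in $S$, which forces $|S|<N/4$. So $R$ never becomes empty. QED

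### 4.4 Computing the evidence

Put $\rho(0)=1$ and $\rho(x)=1/(k-1)$ for $x\ne0$. The values with a given bit then have total weight one.

**Algorithm 2: Programming a network**

```
Input: a network; an admissible model (J, φ).
Output: evidence e and nodes r_1, ..., r_s, or failure.
01. Sample U.
02. Let Γ be the graph of mates on the nondefective nodes of U ∩ A.
03. Run Algorithm 1. Let H be the union of the trees, and choose
    a root r_v in each T_v.
04. Give each coupler b that has a parent in H the target g_b = 1.
05. For each tree edge uu', choose a common child b, and mult-
    iply g_b by δ wherever the bits of x_u and x_u' differ.
06. For each edge vw of J, choose an edge uu' from T_v to T_w and
    a common child b. Multiply g_b by exp φ_vw(bits of x_u, x_u').
07. For each u in H, choose a child b that is a coupler, and
    multiply g_b by ρ(x_u)/h_u(x_u).
08. Scale each g_b to have maximum 1/2. Find a setting of the switches
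    of b whose factor is within exp(±δ) of g_b; fail if there is none.
09. Return the roots and the evidence that gives the switches these
    values and gives 0 to every other node outside H that lies in a
    family meeting H.
```

Common children of vertices of $\Gamma$ are couplers, and distinct edges of $\Gamma$ have distinct common children. The choice in line 07 is possible because $J$ has no isolated vertex. The number of arithmetic operations is polynomial in the size of the network, since line 08 only scans tables.

Call a network *universal* if, with probability at least $1/2$ over $U$, the following holds for every admissible model: Algorithm 2 succeeds, observes at most $10^6sd^2\log n$ nodes, and achieves (3).

**Theorem 5** *Under (2), a random network from any of the three classes is universal with probability $1-o(1)$.*

*Proof.* Fix a structure satisfying Theorem 1. By Markov's inequality, with probability $1-o(1)$ over the tables, all conclusions of Theorems 2 and 3 hold with probability at least $1/2$ over $U$. Fix such tables and such a $U$.

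Then $\Gamma$ has $N\ge0.3pn$ vertices. Since $N/4\ge pn/20$ and $s\le n/(d^2\log n)$, Theorem 4 applies. Each tree has at most $\ell=70\log n$ vertices. The evidence involves at most $(D+1)^2\ell s\le10^6sd^2\log n$ nodes.

Each target receives at most one multiplier in lines 05–06 and at most two in line 07. The ratio of its largest value to its smallest is at most

$$\delta^{-1}\big(ke^{2d^{2/3}}\big)^2\le\delta^{-2}.$$

After scaling, its values lie in $[\delta^3,1/2]$, so line 08 succeeds.

A switch of $b$ belongs to no other family meeting $U$. Its value therefore affects neither another coupler nor a field. The posterior of $X_H$ is proportional to the product of the fields $h_u$ for $u\in H$ and the selected factors of at most $D\ell s$ couplers.

Replace each selected factor by its target. This changes the weight of every configuration by a factor within $e^{\pm\delta D\ell s}$. The fields now cancel. Summing over values with given bits removes the factors $\rho$. Up to a constant, the remaining weight of a bit assignment is the product of the multipliers in lines 05 and 06.

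Fix the root bits $\sigma$. The other bits are determined by the set of tree edges whose ends disagree. The empty set has weight $e^{\Phi(\sigma)}$. Each disagreeing edge contributes a factor $\delta$. A tree containing such an edge affects at most three potentials, and so gains a factor of at most $e^{6\lambda d}$. The total weight $W(\sigma)$ therefore satisfies

$$1\le\frac{W(\sigma)}{e^{\Phi(\sigma)}}\le\Big(1+e^{6\lambda d}\big((1+\delta)^\ell-1\big)\Big)^s\le\exp\big(2s\ell\delta e^{6\lambda d}\big).$$

After normalization, the left side of (3) is at most $2s\ell\delta(D+e^{6\lambda d})$. Since $\delta=e^{-10\lambda d}$ and $e^{\lambda d}\ge\log n$, this is at most $se^{-\lambda d}$ for large $n$. QED

## 5 Consequences for experiments

### 5.1 Chosen queries

The error in (3) may be exponential in $s$, so we need an encoding of satisfiability with an exponential margin. We use two published facts.

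The first is the quasilinear PCP theorem of Dinur [8], which builds on [2], combined with the occurrence reduction of [18]. There are constants $a_0$ and $0<\gamma\le1$, and a polynomial-time map from 3-CNF formulas with $m\ge2$ clauses to 3-CNF formulas with $M=O(m\log^{a_0}m)$ clauses, in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment falsifies at least $\gamma M$ clauses of the output. Taking disjoint copies ensures $M\ge m$.

The second is that, for a constant $h>0$, one can efficiently construct a bounded-degree graph on any number $M$ of vertices in which every set of $t\le M/2$ vertices has at least $ht$ outgoing edges (see [8]).

Put $a=a_0+6$.

**Theorem 6** *Fix $\varepsilon>0$, and let $n$ be large. Given a universal network and a 3-CNF formula with $2\le m\le n/\log^an$ clauses, one can find, in expected time polynomial in the size of the network, evidence $e$ on $O(m\log^{a-1}n)$ nodes and a nonempty set $Q$ of unobserved nodes with this property. With probability at least $1-e^{-m}$ under $P(\cdot\mid e)$, all but an $\varepsilon$ fraction of the bits of $Q$ equal 1 if the formula is satisfiable, and equal 0 if it is not.*

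*Proof.* Apply the first fact, and let $y$ denote the variables of the resulting formula. Introduce a bit $z_j$ for each clause, and place these bits on the graph given by the second fact. Define

$$\mathcal E(y,z)=\sum_{j=1}^M\Big(z_j\mathbf 1[y\text{ falsifies clause }j]+\frac\gamma2(1-z_j)\Big)+\frac2h\sum_{\text{edges }ij}\mathbf 1[z_i\ne z_j].$$

Suppose $t$ of the $z_j$ differ from the majority value. Changing them to that value increases the first sum by at most $t$, and removes a second term of at least $2t$. So it lowers $\mathcal E$ by at least $t$.

For $z\equiv0$ the energy is $\gamma M/2$. For $z\equiv1$ its minimum is 0 if the formula is satisfiable, and at least $\gamma M$ otherwise. Call an assignment *wrong* if more than $\varepsilon M$ of the $z_j$ differ from the correct answer. Every wrong assignment exceeds the minimum energy by at least $\varepsilon'M$, where $\varepsilon'=\min(\varepsilon,\gamma/2)$.

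Next we make the energy pairwise. It is a multilinear polynomial of degree at most four. Its nonconstant terms have coefficients from a fixed finite set, and each bit occurs in $O(1)$ of them. In a monomial of degree above two with coefficient $c$, replace a product $xx'$ by a new bit $x''$, and add Rosenberg's penalty [20]

$$|c|\,(xx'-2xx''-2x'x''+3x'').$$

The penalty is zero if $x''=xx'$, and at least $|c|$ otherwise. Repeat until the polynomial is quadratic.

Then replace each bit by a path of at least two copies, using a different copy for each of its monomials. Charge each disagreeing path edge the sum of the absolute coefficients of these monomials. Identify the original bit with its first copy, and absorb linear terms into path edges.

The resulting energy $\mathcal E'$ lives on a graph with $s=O(M)$ vertices of degree 1, 2 or 3. Its minimum over the new bits is $\mathcal E(y,z)$. Take $\Phi=-\beta\mathcal E'$ for a constant $\beta$, dropping the constant term. This model is admissible for large $n$.

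Run Algorithm 2 until it succeeds, and let $Q$ consist of the roots for $z_1,\dots,z_M$. The calculation in the proof of Theorem 5 gives (3) and the bound on the evidence for every successful run. So the posterior probability of a wrong assignment is at most $e^s2^se^{-\beta\varepsilon'M}$. For $\beta$ large enough in terms of $\varepsilon$, this is at most $e^{-M}\le e^{-m}$. QED

Thus even one approximate sample from the posterior decides the formula. For marginals we obtain the following bound, which allows unlimited preprocessing of the network.

**Theorem 7** *Fix $0<\varepsilon<1/2$, and choose any universal network $\mathcal B_n$ for each large $n$. Suppose a Boolean circuit of size $\mathsf S(n)$, which may depend on $\mathcal B_n$, estimates $P(X_q=0\mid e)$ within $1/2-\varepsilon$ for every input $(e,q)$. Then 3-SAT with $m$ clauses has circuits of size $n^{O(1)}\mathsf S(n)$, where $n=\lceil m\log^{a+1}m\rceil$. In particular:*

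*(a) $\mathsf S$ is not polynomially bounded, unless NP ⊆ P/poly.*

*(b) $\mathsf S(n)>2^{n/\log^{a+2}n}$ for infinitely many $n$, unless 3-SAT has circuits of size $2^{o(m)}$, contrary to the nonuniform exponential time hypothesis.*

*Proof.* Apply Theorem 6 with $\varepsilon/2$. The average of $P(X_q\ne0\mid e)$ over $q\in Q$ is within $\varepsilon/2+e^{-m}$ of the correct answer. For large $m$, the average of the corresponding estimates is therefore on the correct side of $1/2$.

The reduction is itself computed by a circuit of size $n^{O(1)}$. Hard-wire the structure of $\mathcal B_n$, a set $U$ that works for all models, and its graph $\Gamma$. The potentials come from a fixed finite set, so each coupler has only $O(1)$ possible targets. Hard-wire a switch setting for each target that can occur. No table entry is needed after that.

Statements (a) and (b) follow, the latter because $n/\log^{a+2}n=o(m)$. QED

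Summing (1) over all configurations takes $2^{O(n)}$ operations. The exponent in (b) is therefore optimal up to a polylogarithmic factor.

### 5.2 Random queries

**Theorem 8** *Assume (2), and let $1\le t=o(n)$. Draw a random network from any of the three classes, a uniform set $E$ of $t$ nodes, and a uniform node $q\notin E$. Sample the values $e$ of $X_E$ from the network. Then the expected total variation distance between $P(X_q\mid e)$ and the uniform distribution tends to zero.*

*Proof.* Fix a structure satisfying Theorem 1, and a topological order. Entropies are computed given the tables, and then averaged.

We first show that, for any fixed set $S'$ of at most $2t$ nodes, the probability of guessing $X_{\mathrm{pa}(v)}$ from $X_{S'}$ and the tables is $o(1)$ on average over $v$.

Fix small $\xi,\tau>0$. Write $X_{<u}$ for the variables preceding $u$. Call $u$ *predictable* if some value has probability above $1-\xi$ under $P(X_u\mid X_{<u},X_{S'})$. By the chain rule,

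$$\sum_uI(X_u;X_{S'}\mid X_{<u})\le2t\log k=o(n).$$

By Pinsker's inequality, the expected number of nodes whose conditional distribution differs from $\theta_u(\cdot\mid X_{\mathrm{pa}(u)})$ by more than $\xi$ is $o(n)$. This row has the Dirichlet distribution, because $X_{\mathrm{pa}(u)}$ is independent of $\theta_u$. So the expected number of predictable nodes is at most $(\psi(\xi)+o(1))n$, where $\psi(\xi)\to0$ as $\xi\to0$.

Let $Y$ consist of those of the first $\lceil\tau n\rceil$ nodes that have at most $2d/\tau$ children. There are at most $dn$ arcs, so $|Y|\ge\tau n/2$. By Theorem 1(c), all but $(\tau+o(1))n$ nodes $v$ have at least $\tau d/4$ parents in $Y$. For these $v$, let $F_v$ be the fraction of those parents that are predictable. Then

$$\sum_v\mathbb EF_v\le8\tau^{-2}(\psi(\xi)+o(1))n.$$

Reveal the variables in order, given $X_{S'}$ and the tables. Each unpredictable parent is guessed correctly with conditional probability at most $1-\xi$. So the whole guess is correct with probability at most $2\mathbb EF_v+(1-\xi)^{\tau d/8}$. Letting $n\to\infty$, then $\xi\to0$, then $\tau\to0$ proves the claim.

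Now let $S$ be a uniform set of $2t$ nodes, let $v$ be uniform in $S$, and let $S_v$ contain the members of $S$ preceding $v$. We have

$$P(X_v=\cdot\mid X_{S_v})=\sum_zP(X_{\mathrm{pa}(v)}=z\mid X_{S_v})\,\theta_v(\cdot\mid z),$$

and the weights are independent of $\theta_v$. Averaged over $\theta_v$, the $\chi^2$ divergence of this distribution from uniform is at most $k$ times the sum of the squared weights. That sum is at most the largest weight, whose expectation is $o(1)$ by the claim with $S'=S\setminus\{v\}$. Since $\chi^2$ divergence bounds relative entropy, the chain rule gives

$$\mathbb E\,\mathsf H(X_S)=2t(\log k-o(1)).$$

Let $f(j)$ be the average entropy of a random node given $j$ other random nodes. Then $f$ is nonincreasing, $f\le\log k$, and $\sum_{j<2t}f(j)=\mathbb E\,\mathsf H(X_S)$. Hence $f(t)=\log k-o(1)$, and Pinsker's inequality finishes the proof. QED

## 6 Conclusion

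For density limits between $C\log\log n$ and $\log^2n$, almost every network with a uniform structure and Dirichlet tables contains all sparse pairwise models of nearly its own size. Under standard nonuniform assumptions, it cannot be compiled into a small circuit that answers every query approximately. The same networks make random queries with sparse sampled evidence trivial. A uniform distribution on networks is therefore not enough to make a test informative; the distribution of queries must be designed as well.

The results are asymptotic, and our constant $C$ is far too large for practical use. The hard evidence is chosen after the tables are seen, and we prove no hardness for evidence sampled from the network. We also do not settle the case of constant $d$. Our construction carries each bit along paths of logarithmic length, with error exponentially small in $d$ at each step, so a constant degree limit would need a different method.
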